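# A SHORT PROOF OF A STRONG CONVERGENCE THEOREM FOR MIXED EQUILIBRIUM PROBLEMS, STRICTLY PSEUDO-CONTRACTIVE MAPPINGS AND NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Ye and Huang. Their iteration combines a mixed equilibrium problem, countably many uniformly strict pseudo-contractions and a nonexpansive semigroup in a Hilbert space. As in their theorem, a common solution is assumed to exist, the equilibrium resolvent is assumed to be firmly nonexpansive, and the step sizes satisfy the usual control conditions. The proof needs no preliminary asymptotic regularity, no limit $W$-mapping, no ergodic lemma and no distinction between monotone and non-monotone errors. It also shows that the averaging times need only be bounded away from zero.

*Mathematics Subject Classification:* 47H09, 47H10, 47H20, 47J25.

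*Keywords:* Mixed equilibrium problem, strict pseudo-contraction, nonexpansive semigroup, $W$-mapping, strong convergence.

## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space, and $C,C_1,C_2$ are nonempty closed convex subsets of $H$. We write $F(T)$ for the fixed point set of a mapping $T$, and we call $T$ *nonexpansive* if it is $1$-Lipschitz.

A *nonexpansive semigroup* on $C$ is a family $\mathcal S=\{S(s):s\ge0\}$ of nonexpansive self-mappings of $C$ such that $S(0)=I$, $S(s+t)=S(s)S(t)$, and every orbit $s\mapsto S(s)x$ is continuous. Its common fixed points form the set $F(\mathcal S)$.

Take $\varphi:C\to\mathbb R$ and an equilibrium bifunction $\Theta:C\times C\to\mathbb R$, that is, one with $\Theta(x,x)=0$. The solution set of the associated *mixed equilibrium problem* is
$$\Omega=\{x\in C:\ \Theta(x,z)+\varphi(z)-\varphi(x)\ge0\ \text{ for all }z\in C\}.\tag{1.1}$$

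When several such problems have a common solution set $\Gamma$, one selects a point of $\Gamma$ through the optimization problem
$$\min_{x\in\Gamma}\ \Psi(x):=\frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x).\tag{1.2}$$
Here $A$ is a strongly positive operator, $f$ is a contraction, and $h$ is a potential for $\gamma f$, meaning $h'=\gamma f$.

In 2009, Wangkeeree [12] approximated points of $F(\mathcal S)$ by
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)\frac1{t_n}\int_0^{t_n}S(s)x_n\,ds.$$
In the same year, Yao, Noor, Zainab and Liou [14] treated (1.2) by means of the resolvent $S_r$ of (1.1) and the $W$-mappings $W_n$ of a countable family. Both are defined in Section 2.

In 2013, Ye and Huang [15] joined the two methods in the scheme
$$\begin{cases}y_n=S_rx_n,\\[2pt] x_{n+1}=\alpha_n(u+\gamma f(y_n))+\beta_nx_n+\big((1-\beta_n)I-\alpha_n(I+\mu A)\big)\dfrac1{t_n}\displaystyle\int_0^{t_n}S(s)P_{C_2}W_ny_n\,ds.\end{cases}\tag{1.3}$$
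Their main theorem gives strong convergence to the solution of (1.2) when $\Gamma\neq\emptyset$, $S_r$ is firmly nonexpansive, and the further conditions listed in Corollary 3.1 hold. They first obtain $x_{n+1}-x_n\to0$ from Suzuki's lemma [9]. They also rely on the limit $W$-mapping [8], the ergodic lemmas of [7, 11], the resolvent theory of [4] and Xu's lemma [13].

For related schemes, asymptotic regularity can be bypassed by the method of Maingé [5]; see Saejung and Yotkaew [6], Aoyama and Kohsaka [1], and Aoyama and Toyoda [2]. The closest argument known to us is that of Sulaver [16], whose iteration involves an equilibrium resolvent and $W$-mappings, but no semigroup and no strongly positive operator. It establishes weighted residual estimates and then treats two cases, according to whether the error is eventually monotone.

The purpose of this paper is to prove the theorem of Ye and Huang by a shorter route than either of these. We examine only the steps at which the error fails to contract by a prescribed amount. At those steps the operations in (1.3) barely reduce the distance to the solution. Convexity of the ball then forces every weak cluster point into $\Gamma$, which contradicts the variational inequality for the solution. So there are only finitely many such steps, and convergence follows. The origins of the ingredients are recorded in Remark 3.1.

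## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote norm and weak convergence. The convergence proof takes for granted only the following textbook facts:

- Banach's contraction principle.
- Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed.
- The metric projection $P_C$ is nonexpansive, and a point $p\in C$ equals $P_Cx$ exactly when $\langle p-x,q-p\rangle\ge0$ for all $q\in C$.
- The norm of a positive self-adjoint operator is the supremum of its quadratic form on the unit sphere.

We shall also use the identity
$$\|\lambda a+(1-\lambda)b\|^2=\lambda\|a\|^2+(1-\lambda)\|b\|^2-\lambda(1-\lambda)\|a-b\|^2.\tag{2.1}$$

A bounded linear operator $A$ is *strongly positive* with coefficient $\bar\gamma>0$ if it is self-adjoint and $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$. A mapping $Q:H\to C$ is *firmly nonexpansive* if $\|Qx-Qy\|^2\le\langle Qx-Qy,x-y\rangle$ for all $x,y\in H$. Such a mapping is nonexpansive, and expanding the square gives
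$$\|x-Qx\|^2\le\|x-p\|^2-\|Qx-p\|^2\qquad(x\in H,\ p\in F(Q)).\tag{2.2}$$

**Definition 2.1** ([8])**.** For nonexpansive mappings $T_i:C\to C$ and weights $\mu_i\in[0,1)$, put
$$U_{n,n+1}=I,\qquad U_{n,i}=\mu_iT_iU_{n,i+1}+(1-\mu_i)I\quad(i=n,\dots,1),\qquad W_n=U_{n,1}.\tag{2.3}$$

By downward induction on $i$, each $U_{n,i}$ is a nonexpansive self-mapping of $C$ that fixes every point of $\bigcap_jF(T_j)$.

The first lemma is classical; its second part is Browder's demiclosedness principle [3].

**Lemma 2.1.** *Let $T:C\to H$ be nonexpansive. Then $F(T)$ is closed and convex. If $a_n\in C$, $a_n\rightharpoonup q$ and $a_n-Ta_n\to0$, then $q\in F(T)$.*

*Proof.* Closedness follows from continuity. Let $a,b\in F(T)$ and $c=\lambda a+(1-\lambda)b$ with $\lambda\in[0,1]$. By (2.1), applied to $a-Tc$ and $b-Tc$, and nonexpansiveness,
$$\|c-Tc\|^2\le\lambda\|a-c\|^2+(1-\lambda)\|b-c\|^2-\lambda(1-\lambda)\|a-b\|^2=0.$$
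For the second part, $q\in C$ and $\|a_n-Tq\|\le\|a_n-q\|+o(1)$. Since $\{a_n\}$ is bounded,
$$\|q-Tq\|^2=\|a_n-Tq\|^2-\|a_n-q\|^2-2\langle a_n-q,q-Tq\rangle\le o(1).\qquad\square$$

**Lemma 2.2.** *Let $\{\rho_n\}$ be bounded, and let $a_n,b_n$ lie within distance $\rho_n$ of a point $p$. Let $c_n=\lambda_na_n+(1-\lambda_n)b_n$, where $\lambda_n\in[0,1]$ and $\liminf\lambda_n(1-\lambda_n)>0$. If $\|c_n-p\|\ge\rho_n-o(1)$, then $a_n-b_n\to0$.*

*Proof.* By (2.1), $\lambda_n(1-\lambda_n)\|a_n-b_n\|^2\le\rho_n^2-\|c_n-p\|^2\le o(1)$. $\square$

The next lemma is the counterpart of Lemma 2.2 for integral means.

**Lemma 2.3.** *Let $\mathcal S$ be a nonexpansive semigroup on $C$, and let $p\in F(\mathcal S)$, $v\in C$ and $t>0$. Then $z=\frac1t\int_0^tS(s)v\,ds$ belongs to $C$, and*
$$\|S(\tau)z-z\|^2\le8\big(\|v-p\|^2-\|z-p\|^2\big)\qquad(0\le\tau\le t/2).$$
*In particular, $\|z-p\|\le\|v-p\|$.*

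*Proof.* We have $z\in C$ because $C$ is closed and convex. Put $e(s)=\|S(s)v-z\|$. Since $z$ is the mean of the orbit,
$$\frac1t\int_0^te(s)^2ds=\frac1t\int_0^t\|S(s)v-p\|^2ds-\|z-p\|^2\le\|v-p\|^2-\|z-p\|^2.$$
Inserting the point $S(\tau)S(s)v=S(s+\tau)v$ gives $\|S(\tau)z-z\|\le e(s)+e(s+\tau)$. Squaring and integrating over $0\le s\le t/2$, we get $\frac t2\|S(\tau)z-z\|^2\le4\int_0^te(s)^2ds$. $\square$

The remaining notions are needed only to state the theorem of Ye and Huang. A mapping $V:C\to C$ is *$k$-strictly pseudo-contractive*, where $0\le k<1$, if
$$\|Vx-Vy\|^2\le\|x-y\|^2+k\|(I-V)x-(I-V)y\|^2\qquad(x,y\in C).$$
Their conditions on $\Theta$ are the following, for all $x,y\in C$:

- (H1) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H2) $\Theta(\cdot,y)$ is concave and upper semicontinuous;
- (H3) $\Theta(x,\cdot)$ is convex.

Given $r>0$, a mapping $\eta:C\times C\to H$ and a differentiable $K:H\to\mathbb R$, the *resolvent* $S_r$ sends $x\in H$ to the solution $y\in C$ of
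$$\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'(y)-K'(x),\eta(z,y)\rangle\ge0\qquad\text{for all }z\in C.\tag{2.4}$$

## 3. Main Results

We prove convergence with an arbitrary firmly nonexpansive mapping $Q$ in place of $S_r$.

**Theorem 3.1.** *Let $Q:H\to C_1$ be firmly nonexpansive. Let $T_i:C_1\to C_1$ $(i\ge1)$ be nonexpansive, and define $W_n$ by (2.3) with $0<\mu_i<1$. Let $\mathcal S$ be a nonexpansive semigroup on $C_2$. Let $f:H\to H$ be a contraction with constant $\xi\in(0,1)$, let $A$ be strongly positive with coefficient $\bar\gamma$, and let $\mu>0$ and $0<\gamma<(1+\mu\bar\gamma)/\xi$. Given $u,x_1\in H$, define*
$$\begin{cases}y_n=Qx_n,\qquad v_n=P_{C_2}W_ny_n,\qquad z_n=\dfrac1{t_n}\displaystyle\int_0^{t_n}S(s)v_n\,ds,\\[8pt] x_{n+1}=\alpha_n(u+\gamma f(y_n))+\beta_nx_n+\big((1-\beta_n)I-\alpha_n(I+\mu A)\big)z_n,\end{cases}\tag{3.1}$$
*where $\alpha_n,\beta_n\in(0,1)$. Assume that*

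- (a) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;
- (b) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (c) $t_*:=\inf t_n>0$;
- (d) $\Gamma:=F(Q)\cap\bigcap_iF(T_i)\cap F(\mathcal S)\ne\emptyset$.

*Put $Gx=(I+\mu A)x-\gamma f(x)-u$. Then $\{x_n\}$ and $\{y_n\}$ converge strongly to the unique $p\in\Gamma$ such that*
$$\langle Gp,q-p\rangle\ge0\qquad\text{for all }q\in\Gamma.\tag{3.2}$$
*If $\gamma f$ has a potential $h$, then $p$ is the unique solution of (1.2).*

*Proof.* Put $B=I+\mu A$ and $\kappa=1+\mu\bar\gamma-\gamma\xi$, so that $0<\kappa<\|B\|$. There are four steps.

**Step 1.** *The point $p$ exists, is unique, and solves (1.2).*

If $0\le\alpha\|B\|\le c$, then $cI-\alpha B$ is positive and self-adjoint, so
$$\|cI-\alpha B\|\le c-\alpha(1+\mu\bar\gamma).\tag{3.3}$$
The set $\Gamma$ is closed and convex by Lemma 2.1. For $\alpha=1/\|B\|$, (3.3) shows that $P_\Gamma(I-\alpha G)$ is a contraction with constant $1-\kappa\alpha$. Its unique fixed point $p$ is the unique solution of (3.2).

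If $h'=\gamma f$, then $\Psi'=G$. Since $\langle Gx-Gy,x-y\rangle\ge\kappa\|x-y\|^2$, (3.2) gives
$$\Psi(q)-\Psi(p)=\int_0^1\langle G(p+s(q-p)),q-p\rangle\,ds\ge\frac\kappa2\|q-p\|^2\qquad(q\in\Gamma).$$

**Step 2.** *The errors $\rho_n:=\|x_n-p\|$ are bounded.*

Nonexpansiveness and Lemma 2.3 give
$$\rho_n\ge\|y_n-p\|\ge\|W_ny_n-p\|\ge\|v_n-p\|\ge\|z_n-p\|.\tag{3.4}$$
By (a) and (b), $\alpha_n\|B\|\le1-\beta_n$ for all large $n$. From now on we consider only such $n$; in particular, $0<\kappa\alpha_n<1$. The recursion can be written as
$$x_{n+1}-p+\alpha_nGp=\beta_n(x_n-p)+\big((1-\beta_n)I-\alpha_nB\big)(z_n-p)+\alpha_n\gamma\big(f(y_n)-f(p)\big).$$
By (3.3) and (3.4),
$$\|x_{n+1}-p+\alpha_nGp\|\le(1-\kappa\alpha_n)\rho_n.\tag{3.5}$$
Hence $\rho_{n+1}\le(1-\kappa\alpha_n)\rho_n+\alpha_n\|Gp\|\le\max\{\rho_n,\|Gp\|/\kappa\}$, and $\{\rho_n\}$ is bounded. By (3.4), so are $\{y_n\}$ and $\{z_n\}$. Therefore
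$$x_{n+1}-\big(\beta_nx_n+(1-\beta_n)z_n\big)=\alpha_n\big(u+\gamma f(y_n)-Bz_n\big)\to0.\tag{3.6}$$

**Step 3.** *If $\rho_{n+1}\ge\rho_n-o(1)$ and $x_{n+1}\rightharpoonup q$ along an infinite set $J$ of indices, then $q\in\Gamma$.*

All limits in this step are taken along $J$. By (3.6),
$$\|\beta_nx_n+(1-\beta_n)z_n-p\|\ge\rho_n-o(1),$$
so Lemma 2.2 gives $x_n-z_n\to0$. Thus $\|z_n-p\|=\rho_n-o(1)$, and consequently
$$\text{every term of (3.4) equals }\rho_n-o(1).\tag{3.7}$$

By (2.2) and (3.7), $x_n-y_n=x_n-Qx_n\to0$. In view of (3.6), the sequences $x_n$, $y_n$ and $z_n$ all converge weakly to $q$. Lemma 2.1 gives $q\in F(Q)$.

By Lemma 2.3 and (3.7), $S(\tau)z_n-z_n\to0$ for each $\tau\in[0,t_*/2]$. Lemma 2.1 gives $S(\tau)q=q$ for these $\tau$. Since $S(s)=S(s/m)^m$ for every integer $m\ge1$, we get $q\in F(\mathcal S)$.

It remains to treat the $T_i$. For $n\ge i$ put $d_{n,i}=T_iU_{n,i+1}y_n-y_n$. Fix $i$ and suppose that
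$$\|U_{n,i}y_n-p\|=\rho_n-o(1).\tag{3.8}$$
This holds for $i=1$ by (3.7). The point $U_{n,i}y_n$ is a convex combination, with fixed weight $\mu_i\in(0,1)$, of $T_iU_{n,i+1}y_n$ and $y_n$. Both of these lie within $\rho_n$ of $p$, so Lemma 2.2 gives $d_{n,i}\to0$. Then
$$\rho_n\ge\|U_{n,i+1}y_n-p\|\ge\|T_iU_{n,i+1}y_n-p\|\ge\|y_n-p\|-\|d_{n,i}\|=\rho_n-o(1),$$
which is (3.8) for $i+1$. By induction, $d_{n,i}\to0$ for every $i$. For $n>i$ we have $U_{n,i+1}y_n-y_n=\mu_{i+1}d_{n,i+1}$, and so
$$\|T_iy_n-y_n\|\le\|y_n-U_{n,i+1}y_n\|+\|d_{n,i}\|\to0.$$
By Lemma 2.1, $q\in F(T_i)$ for every $i$.

**Step 4.** *The sequences converge strongly to $p$.*

Fix $\varepsilon>0$. We claim that
$$\rho_{n+1}^2\le(1-\kappa\alpha_n)\rho_n^2+\kappa\alpha_n\varepsilon\qquad\text{for all large }n.\tag{3.9}$$
Suppose that this inequality fails on an infinite set $J$. After thinning $J$, we may assume that $x_{n+1}\rightharpoonup q$ along $J$. On $J$ we have $\rho_{n+1}\ge(1-\kappa\alpha_n)\rho_n=\rho_n-o(1)$, so $q\in\Gamma$ by Step 3. On the other hand, squaring (3.5) gives, for $n\in J$,
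$$2\alpha_n\langle Gp,x_{n+1}-p\rangle\le(1-\kappa\alpha_n)\rho_n^2-\rho_{n+1}^2<-\kappa\alpha_n\varepsilon.$$
Hence $\langle Gp,q-p\rangle\le-\kappa\varepsilon/2$, contrary to (3.2). This proves (3.9).

Iterating (3.9) from a large index $N$ and using $\sum\alpha_n=\infty$, we obtain
$$\rho_{n+1}^2-\varepsilon\le(\rho_N^2-\varepsilon)\prod_{j=N}^n(1-\kappa\alpha_j)\to0.$$
As $\varepsilon$ was arbitrary, $x_n\to p$. By (3.4), also $y_n\to p$. $\square$

We now deduce [15, Theorem 3.1]. The constants $\theta$ and $\sigma$ below are denoted there by $\gamma$ and $\mu$; here they may be chosen independently of those parameters.

**Corollary 3.1** (Ye and Huang)**.** *Let $\mathcal S,f,A,\mu,\gamma,u,x_1$ be as in Theorem 3.1, and let $r>0$. Let $\varphi:C_1\to\mathbb R$ be convex and lower semicontinuous, and let $\Theta$ be an equilibrium bifunction on $C_1$ satisfying* (H1)–(H3). *Let $V_i:C_1\to C_1$ $(i\ge1)$ be $k$-strictly pseudo-contractive, put $T_i=\theta I+(1-\theta)V_i$ with $\theta\in[k,1)$, and define $W_n$ by (2.3). Let $\alpha_n,\beta_n\in(0,1)$ and $t_n>0$. Assume that*

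- (i) *$\eta:C_1\times C_1\to H$ satisfies $\|\eta(x,y)\|\le L\|x-y\|$ and $\eta(x,y)=-\eta(y,x)$, is affine in its first variable, and is weak-to-weak sequentially continuous in its second;*
- (ii) *$K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\frac\sigma2\|x-y\|^2$ on $C_1$, and $K'$ is weak-to-norm sequentially continuous and $\nu$-Lipschitz, where $\sigma\ge L\nu>0$;*
- (iii) *for each $x\in C_1$ there are a bounded set $D_x\subset C_1$ and a point $z_x\in C_1$ such that the inequality in (2.4) fails at $z=z_x$ for every $y\in C_1\setminus D_x$;*
- (iv) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- (v) *$0<\liminf\beta_n\le\limsup\beta_n<1$;*
- (vi) *$t_n\to\infty$ and $\sup|t_{n+1}-t_n|<\infty$;*
- (vii) *$\Gamma:=F(W)\cap\Omega\cap F(\mathcal S)\ne\emptyset$, where $W$ is the pointwise limit of $W_n$ and $F(W)=\bigcap_iF(T_i)$.*

*If $S_r:H\to C_1$ is firmly nonexpansive, then the sequences $\{x_n\}$ and $\{y_n\}$ in (1.3) converge strongly to the solution $p\in\Gamma$ of (3.2). For any potential $h$ of $\gamma f$, this point is the unique solution of (1.2).*

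*Proof.* Setting $y=x$ in (2.4) shows that $F(S_r)=\Omega$. Each $T_i$ is nonexpansive, because (2.1) gives
$$\|T_ix-T_iy\|^2\le\|x-y\|^2-(1-\theta)(\theta-k)\|(I-V_i)x-(I-V_i)y\|^2.$$
Also $\inf t_n>0$ by (vi). If all the weights $\mu_i$ are positive, Theorem 3.1 applies with $Q=S_r$.

Otherwise, let $m$ be the first index with $\mu_m=0$. Then $U_{n,m}=I$ for $n\ge m$, so $W$ fixes every point of $C_1\cap\bigcap_{i<m}F(T_i)$. By (vii), this set equals $\bigcap_iF(T_i)$. Replacing $(T_i,\mu_i)$ by $(I,\frac12)$ for all $i\ge m$ therefore changes neither $W_n$ nor $\Gamma$, and Theorem 3.1 applies again. $\square$

Taking $C_1=C_2=C$ and $Q=P_C$ in Theorem 3.1 gives the version without an equilibrium problem.

**Corollary 3.2.** *Let the data be as in Theorem 3.1 with $C_1=C_2=C$. Assume* (a)–(c) *and $\Gamma:=\bigcap_iF(T_i)\cap F(\mathcal S)\neq\emptyset$. Then the sequence defined by*
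$$x_{n+1}=\alpha_n(u+\gamma f(P_Cx_n))+\beta_nx_n+\big((1-\beta_n)I-\alpha_n(I+\mu A)\big)\frac1{t_n}\int_0^{t_n}S(s)W_nP_Cx_n\,ds$$
*converges strongly to the solution of (3.2).*

**Remark 3.1.** Steps 1 and 2 are standard; compare Marino and Xu [17] and [15].

The level-by-level treatment of $W_n$ goes back to [8]. The induction in Step 3 is a qualitative form of Sulaver's estimate [16, Theorem 3.1 and Corollary 3.2], which already admits arbitrary weights in $(0,1)$.

The variance identity in Lemma 2.3 is a familiar tool of nonlinear ergodic theory; compare [7]. Suzuki [10] showed, for an implicit scheme, that means over a fixed time interval suffice.

Attention to the indices where the error hardly decreases comes from [5, 6]. Step 4 is also akin to the known device of passing to a subsequence along which the coefficient in Xu's recursion tends to its upper limit. Its final product estimate is the simplest case of Xu's lemma [13].

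Our contribution is the arrangement. Testing (3.9) directly removes the case distinction, and the single statement (3.7) then yields all three kinds of constraints. Consecutive operators are never compared, which is why (vi) can be weakened to (c).

**Remark 3.2.** The hypothesis in [15] that $S_r$ is firmly nonexpansive on $H$ presupposes that (2.4) is solvable for every $x\in H$. For this reason (H1)–(H3) and (i)–(iii) were not used above. For completeness, we show that solvability also follows from the other assumptions of Corollary 3.1; compare [4].

Ky Fan's inequality [18] states the following. Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $\Phi:X\times X\to\mathbb R$ vanishes on the diagonal, is upper semicontinuous in its first variable and is convex in its second, then $\Phi(y,\cdot)\ge0$ on $X$ for some $y\in X$.

Fix $x\in H$, $p\in\Omega$ and $R>\|x-p\|$. Let $\Phi(y,z)$ be the left side of (2.4), and give $X=\{y\in C_1:\|y-p\|\le R\}$ the weak topology. The assumptions make $\Phi$ zero on the diagonal, convex in $z$ and weakly sequentially upper semicontinuous in $y$. By the Eberlein–Šmulian theorem, $\Phi(\cdot,z)$ is weakly upper semicontinuous on $X$. Let $y$ be the point given by Fan's inequality.

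From $\Phi(y,p)\ge0$, (H1) and $p\in\Omega$ we get $\langle K'(y)-K'(x),\eta(y,p)\rangle\le0$. Hence, by (i) and (ii),
$$\sigma\|y-p\|^2\le\langle K'(y)-K'(p),\eta(y,p)\rangle\le\langle K'(x)-K'(p),\eta(y,p)\rangle\le L\nu\|x-p\|\,\|y-p\|.$$
Thus $\|y-p\|<R$. So $y$ is a local, and therefore global, minimizer of the convex function $\Phi(y,\cdot)$ on $C_1$. Since $\Phi(y,y)=0$, the point $y$ solves (2.4).
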